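# A Short Proof for Clustering amidst Structureless Noise

Claude

*Autonomous unpublished manuscript*

A data set often consists of a few cohesive groups together with a large background that belongs to none of them. Kushagra, Samadi and Ben-David [6] model this background by asking only that no small ball contain much of it. Their main theorem states that one efficient linkage algorithm builds a tree capturing every clustering, of every subset of the data, that has $(2+\sqrt7)$-center proximity, a prescribed smallest cluster size, and a background that is sparse in this sense.

This paper gives a short proof of that theorem, with the same algorithm, hypotheses and constant. The proof needs no lemmas and rests on one invariant. Enclose a target cluster in the smallest ball around its center. Up to the moment when the algorithm has processed that ball, *no cluster it builds meets both the ball and another target cluster*. This shows both that the ball is accepted and that the resulting node is correct.

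The proof also explains the constant. It is exactly the threshold of the algorithm, and a small change to the merge rule lowers it to $2+\sqrt5$.

## 1 Related Work

Center proximity is due to Awasthi, Blum and Sheffet [2], and center separation to Ben-David and Haghtalab [4]. For noiseless data, Balcan and Liang [3] gave a linkage algorithm for $(1+\sqrt2)$-center proximity and analyzed it by induction over the merges. The two distance estimates used below are not new, although both are proved here. The one for $2+\sqrt7$ is a special case of an inequality in [3, Section 3]. A form of the one for $2+\sqrt5$ appears in [1, Appendix A.1].

The noise model, Alg. 1 and Theorems 4 and 5 below come from [6] (see also [5]). References to theorem numbers in [6] follow its chapter version, where these two results are Theorems 12 and 13. I know of no proof of the main theorem other than the original. The copy available to me omits the appendix containing it, so the following account is from memory.

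The original proof establishes two facts: a target cluster is not merged with another before its radius is reached, and it is merged completely at that radius. These are derived from three claims. The first examines the earliest merge that joins two target clusters, the second bounds the distance between target clusters, and the third verifies the merge condition by cases on the height of a cluster in the tree.

The plan of following the algorithm up to the radius of a target cluster is taken from that proof. The simplification lies in the invariant, which concerns the enclosing ball, noise included. Its two sides play symmetric roles, so the induction has a single case. The merge condition then follows directly from the invariant, with no descent through the tree and no second appeal to geometry. Clusters that touch the ball only in noise points need no separate treatment, although they are what defeats the algorithm below $2+\sqrt7$.

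### 1.1 Outline

Section 2 fixes the definitions. Section 3.1 contains the entire proof of the main theorem. The remaining parts are by-products: Section 3.2 shows that the constant is tight for the algorithm, Section 3.3 improves it with a modified algorithm, and Section 4 treats center separation.

## 2 Notation and definition

Let $X$ be a finite data set in a metric space with distance $d$. As in [6], several points may share a location, and $P_i(c)$ stands for $i$ points located at $c$. Balls are closed subsets of the data: $B(p,\rho)=\{x\in X: d(p,x)\le\rho\}$.

A clustering $\mathcal C_S=\{S_1,\dots,S_k\}$ of $S\subseteq X$ is a partition of $S$ into nonempty sets, with centers $s_1,\dots,s_k$. As in [6], the setting is **proper**, meaning that the centers lie in $X$. Points of $X\setminus S$ are called *noise*. Write
$$m(\mathcal C_S)=\min_i|S_i|,\qquad r(\mathcal C_S)=\max_i\max_{x\in S_i}d(x,s_i).$$

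A node of a hierarchical clustering tree of $X$ is identified with the set of points below it, so any two nodes are nested or disjoint. A *pruning* is a set of nodes that partitions $X$.

**Definition 1** ($\mathcal T$ captures $\mathcal C_S$ [6]). *A tree $\mathcal T$ captures $\mathcal C_S$ if it has a pruning whose nonempty intersections with $S$ are exactly $S_1,\dots,S_k$.*

**Definition 2** (Center proximity and center separation with noise [6]). *Consider three conditions on $\mathcal C_S$ and its centers.*

- ***$\alpha$-center proximity:*** *$\alpha\, d(x,s_i)<d(x,s_j)$ whenever $x\in S_i$ and $j\ne i$.*
- ***$\lambda$-center separation:*** *$d(s_i,s_j)>\lambda\, r(\mathcal C_S)$ whenever $j\neq i$.*
- ***$\eta$-sparse noise:*** *every ball of radius at most $\eta\, r(\mathcal C_S)$ contains fewer than $m(\mathcal C_S)/2$ noise points.*

*The first and third together are called $(\alpha,\eta)$-center proximity. The second and third together are called $(\lambda,\eta)$-center separation.*

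Increasing $\alpha$, $\lambda$ or $\eta$ strengthens these conditions, so each positive result below also holds for larger parameters.

## 3 Center Proximity

This section proves three results.

- *Positive result under sparse noise* - Alg. 1 captures all clusterings with $(2+\sqrt7,1)$-center proximity and smallest cluster size $t$ (Section 3.1).
- *Lower bound for the algorithm* - Alg. 1 can fail for every $\alpha<2+\sqrt7\approx4.65$ (Section 3.2).
- *Positive result with a smaller constant* - A modified algorithm succeeds for $\alpha\ge2+\sqrt5\approx4.24$ (Section 3.3).

### 3.1 Positive result under sparse noise

The algorithm receives $(X,d)$ and an integer $1\le t\le|X|$. It is not told $S$, $k$ or the centers.

**Definition 3** (Sparse distance condition [6]). *A ball $B$ satisfies the sparse distance condition for a partition of $X$ if $|B|\ge t$ and every part $C$ that meets $B$ satisfies*
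$$C\subseteq B\quad\text{or}\quad|C\cap B|\ge t/2.\tag{$*$}$$

> **Algorithm 1** (from [6])
>
> **Input:** $(X,d)$ and $t$. **Output:** a tree $\mathcal T$.
>
> 1. Start from the partition of $X$ into singleton clusters.
> 2. Examine the balls $B=B(p,d(p,q))$, for $(p,q)\in X\times X$, by increasing $d(p,q)$, breaking ties arbitrarily. If $B$ satisfies the sparse distance condition for the current partition, *accept* it: replace the clusters that meet $B$ by their union.
> 3. Return the tree of all clusters that occurred.

The last ball examined is $X$ itself, which is accepted, so the output is a single tree.

**Theorem 4.** *For every $k$ and every $S\subseteq X$, the tree returned by Alg. 1 captures every $k$-clustering $\mathcal C_S$ that has $(2+\sqrt7,1)$-center proximity and $m(\mathcal C_S)=t$.*

*Proof.* Let $\alpha=2+\sqrt7$, so that $\alpha=4+3/\alpha$. Fix $i$, let $z$ be a point of $S_i$ farthest from $s_i$, and put
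$$\rho=d(s_i,z),\qquad K=B(s_i,\rho),\qquad F=S\setminus S_i.$$
Every point of $S$ lies in $K$ or in $F$. Call a set *mixed* if it meets both $K$ and $F$.

Follow the algorithm up to and including the pair $(s_i,z)$, whose ball is $K$. Each ball examined has radius at most $\rho\le r(\mathcal C_S)$, so it contains fewer than $t/2$ noise points.

**(a) No examined ball is mixed.** Otherwise some $y\in S_j$ with $j\ne i$ is within $2\rho$ of a point of $K$. Then $d(y,s_i)\le3\rho$, so center proximity gives $d(y,s_j)<3\rho/\alpha$. Center proximity at $z$ now yields the contradiction
$$\alpha\rho<d(z,s_j)\le d(z,s_i)+d(s_i,y)+d(y,s_j)<\rho+3\rho+3\rho/\alpha=\alpha\rho.$$

**(b) No cluster is mixed.** By (a), $K$ misses $F$, so no singleton is mixed. Suppose that no current cluster is mixed and that $B$ is accepted. By (a), $B$ misses one of $K$ and $F$; call that set $L$.

If a cluster $C$ in this merge met $L$, then $C\not\subseteq B$. By $(*)$, $C\cap B$ would have at least $t/2$ points, and hence a point of $S$. That point is outside $L$, so it lies in the other of $K$ and $F$, and $C$ would be mixed. Thus the new cluster misses $L$ and is not mixed.

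**(c) $K$ is accepted.** We have $|K|\ge|S_i|\ge t$. Let $C$ be a current cluster that meets $K$. If $C$ is a singleton, then $C\subseteq K$. Otherwise $C$ contains the accepted ball that created it, and hence more than $t/2$ points of $S$. By (b), none of these is in $F$, so all of them are in $K$. In both cases $(*)$ holds.

Accepting $K$ produces a node $N_i\supseteq K$. It misses $F$ by (b), so $N_i\cap S=S_i$. Since $i$ was arbitrary, we obtain such nodes $N_1,\dots,N_k$. No two are nested, so they are disjoint. Together with the leaves outside them, all of which are noise, they form the required pruning. □

**Theorem 5.** *Alg. 1 runs in time $O(|X|^3)$.*

*Proof.* There are $|X|^2$ pairs to sort and examine. For each pair, computing all the counts $|C|$ and $|C\cap B|$ and performing the merge takes $O(|X|)$ time. □

### 3.2 Lower bound for the algorithm

Placing the points of step (a) on a line shows that no analysis of Alg. 1 can give a smaller constant.

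**Theorem 6.** *Let $1\le\alpha<2+\sqrt7$ and $\eta>0$. There are a data set $X$ on the real line and a clustering $\mathcal C_S$ with $(\alpha,\eta)$-center proximity and $m(\mathcal C_S)=5$ that Alg. 1 with $t=5$ fails to capture, however ties are broken.*

*Proof.* Let $c=1+\sqrt7$. Since $\alpha<1+c$, there is $u\in(1,\frac75)$ with $\alpha u<u+c$. Take
$$S_1=P_3(-u)\cup\{0,\tfrac35\},\qquad S_2=P_4(3)\cup\{c\},\qquad X\setminus S=\{1,2\},$$
with centers $0$ and $c$. At the locations $-u$, $\frac35$ and $3$, the distance to the other center divided by the distance to the point's own center is, respectively,
$$\frac{u+c}{u},\qquad \frac{5c}3-1>5,\qquad \frac3{c-3}=2+\sqrt7.$$
All three exceed $\alpha$. The noise is $\eta$-sparse because it has only $2<5/2$ points.

The examined balls with radius at most $\frac75$ and at least five points are as follows.

| Radius | Balls | Outcome |
|---|---|---|
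| $c-3$ | $S_2$ | accepted |
| $1$ | $\{2\}\cup S_2$ and $\{1,2\}\cup P_4(3)$ | accepted in any order, forming $D=\{1,2\}\cup S_2$ |
| $u$ | $S_1\cup\{1\}$ | rejected, as it contains exactly one point of $D$ |
| $\frac75$ | $\{\frac35,1,2\}\cup P_4(3)$ | accepted |

The first merge involving the point $\frac35\in S_1$ therefore joins it to $S_2$. Hence no node $N$ has $N\cap S=S_1$. □

### 3.3 Positive result with a smaller constant

In this example a single noise point lets $D$ block the ball around $S_1$. The remedy is to leave such a cluster out of the merge.

> **Algorithm 2**
>
> Run Alg. 1 with the following merge rule. For the examined ball $B$, let $U$ be the union of the current clusters that satisfy $(*)$. If $|U\cap B|\ge t$, replace these clusters by $U$.

The output is again a tree, computed in time $O(|X|^3)$.

**Theorem 7.** *For every $S\subseteq X$, the tree returned by Alg. 2 captures every $\mathcal C_S$ that has $(2+\sqrt5,1)$-center proximity and $m(\mathcal C_S)=t$.*

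*Proof.* Let $\alpha=2+\sqrt5$, so that $\alpha=3+4/(\alpha-1)$. Define $z,\rho,K,F$ as in Theorem 4 and follow the run through the pair $(s_i,z)$. This time, call a set mixed if it meets both $S_i$ and $F$.

(a) Suppose an examined ball contains $x\in S_i$ and $y\in S_j$ with $j\neq i$. Put $a=d(x,s_i)$ and $b=d(y,s_j)$. Since $d(x,y)\le2\rho$, center proximity gives $\alpha a<2\rho+b$ and $\alpha b<2\rho+a$. Adding these gives $a+b<4\rho/(\alpha-1)$, and hence the contradiction
$$\alpha\rho<d(z,s_j)\le\rho+a+2\rho+b<\alpha\rho.$$

(b) No singleton is mixed, and every cluster in a merge satisfies $(*)$. So the induction in step (b) of Theorem 4, with $S_i$ in place of $K$, shows that no cluster is mixed.

(c) When $K$ is examined, let $C$ be a cluster that meets $S_i$. If $C$ is a singleton, then $C\subseteq K$. Otherwise $C$ has at least $t$ points in the ball that created it, and hence more than $t/2$ points of $S$. By (b), these lie in $S_i\subseteq K$. In both cases $C$ satisfies $(*)$ for $K$.

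Thus $S_i\subseteq U\cap K$, so the merge takes place, and $U\cap S=S_i$ by (b). These nodes extend to a pruning as before. □

Theorem 14 of [6] states that no tree can give such a guarantee for $\alpha\le2+\sqrt3$ and $\eta\le1$. (The outline there quotes the bound as $\sqrt2+3$, a value that Theorem 7 excludes.) The range between $2+\sqrt3$ and $2+\sqrt5$ is not settled here.

## 4 Center Separation

For $(4,1)$-center separation, Theorem 20 of [6] uses a different algorithm, which is given $r(\mathcal C_S)$ and returns one clustering. If a tree is acceptable as output, Alg. 1 already suffices and the radius need not be known.

**Theorem 8.** *For every $S\subseteq X$, the tree returned by Alg. 1 captures every $\mathcal C_S$ that has $(4,1)$-center separation and $m(\mathcal C_S)=t$.*

*Proof.* The proof of Theorem 4 uses center proximity only to exclude a point $y\in S_j$, $j\ne i$, with $d(y,s_i)\le3\rho$. Such a point would give $d(s_i,s_j)\le3\rho+r(\mathcal C_S)\le4\,r(\mathcal C_S)$, so center separation excludes it too. □

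## References

[1] P. K. Agarwal, H.-C. Chang, K. Munagala, E. Taylor and E. Welzl. Clustering under perturbation stability in near-linear time. arXiv:2009.14358.

[2] P. Awasthi, A. Blum and O. Sheffet. Center-based clustering under perturbation stability. arXiv:1009.3594.

[3] M.-F. Balcan and Y. Liang. Clustering under perturbation resilience. arXiv:1112.0826.

[4] S. Ben-David and N. Haghtalab. Clustering in the presence of background noise. ICML 2014.

[5] S. Kushagra. *Theoretical foundations for efficient clustering.* PhD thesis, University of Waterloo, 2019.

[6] S. Kushagra, S. Samadi and S. Ben-David. Finding meaningful cluster structure amidst background noise. ALT 2016.
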